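# The Exact Range of On-Off Optimality and the Birth of Mass Points in Non-Coherent Memoryless Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the memoryless i.i.d. Rayleigh fading channel under an average power constraint, with any fixed numbers of antennas and no channel state information. We prove that the optimal input amplitude gains mass points one at a time, at an unbounded sequence of signal-to-noise ratio (SNR) thresholds. Each threshold is given by the unique solution of a finite system of equations. In particular, on-off signaling is exactly optimal if and only if the SNR does not exceed the first positive threshold. With one receive antenna, this threshold lies between 0.454 and 0.461 (about −3.4 dB), and below it we give the optimal input and the capacity by equations with no remainder term. Every new mass point arrives from infinity. We find the asymptotics of its location, and the logarithmic asymptotics of its probability and of the rate it adds.**

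## I. INTRODUCTION

When fading changes from one symbol to the next, neither terminal can learn it, and only the input amplitude carries information. For the single-antenna Rayleigh channel with an average power constraint, Abou-Faycal, Trott and Shamai [1] proved that the optimal amplitude takes finitely many values, one of which is zero. Their computations suggested that two values suffice at low SNR, that the number of values grows monotonically with the SNR, and that new values enter from infinity.

Later capacity formulas rest on the first of these observations. De la Kethulle de Ryhove, Marina and Øien [2] evaluated the mutual information of on-off inputs and identified its maximum with the capacity up to roughly 0 dB. Rezki, Haccoun and Gagnon [3, Theorem 1], also taking on-off optimality from [1], obtained an equation for the non-zero amplitude and a capacity formula accurate to $o(a^{2-\epsilon})$ as the SNR $a$ tends to zero. They asked why a further mass point appears at higher SNR. The sub-linear term of the capacity was estimated in [4], [5]. Under joint peak and average constraints, Favano, Barletta, Dytso and Kramer characterized the optimal input in small-power regimes [6] and bounded its number of mass points [7].

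More is known for the peak-limited additive Gaussian channel. Zero counting was used there in [8], and was combined with Hurwitz's theorem in [9] to follow the mass points locally. Fan, Zou, Gao and Wang [10] then proved that the support grows one point at a time. We use these ideas, including the device in [10] of adding a multiple of the derivative of the Kuhn–Tucker function to its variation, with the multiple set by an extreme velocity. Two features of the fading channel need new arguments. The power cost breaks the symmetry behind that device. Also, the transitions take place at infinite amplitude, so they are not analytic bifurcations.

For any fixed numbers of antennas, we establish the following.

1) The three observations of [1] hold, and a new point appears exactly when the slope of the capacity reaches a value set by the largest amplitude (Theorem 1).
2) At distance $\delta$ above a positive threshold, the new point has energy of order $\delta^{-1}\ln(1/\delta)$ and adds a rate $\exp[-\Theta(\delta^{-1}\ln^2(1/\delta))]$. The capacity is not analytic at these thresholds (Theorem 2).
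3) For one receive antenna, [3, Theorem 1] is replaced by an exact necessary and sufficient condition (Theorem 3). On-off optimality ends at about −3.4 dB, well below 0 dB (Proposition 1).

Section II fixes the model, and Section III develops the optimality conditions. The theorems are proved in Section IV. Section V locates the first threshold, and Section VI concludes.

## II. CHANNEL MODEL

The channel has $m\ge1$ receive antennas and any number of transmit antennas:
$$\mathbf r=\mathbf H\mathbf v+\mathbf n,\qquad E\|\mathbf v\|^2\le \mathcal E .$$
The entries of $\mathbf H$ and $\mathbf n$ are independent circular complex Gaussian variables with variances $\sigma_h^2$ and $\sigma_w^2$. They are drawn afresh at each use and are unknown to both terminals. Put $x=\|\mathbf v\|\sigma_h/\sigma_w$, $y=\|\mathbf r\|^2/\sigma_w^2$ and $a=\mathcal E\sigma_h^2/\sigma_w^2$. The transition density depends only on $x$ and $y$, so $I(\mathbf v;\mathbf r)=I(x;y)$. Mass points and uniqueness always refer to the law of $x$. The model of [3] is the case $m=1$.

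We describe the input by $s=1/(1+x^2)\in(0,1]$. Then $y=G/s$, where $G$ is a unit-scale gamma variable of shape $m$. The transition density and its averaging operator are
$$k_s(y)=\frac{s^my^{m-1}e^{-sy}}{\Gamma(m)},\qquad (Tu)(s)=\int_0^\infty k_s(y)u(y)\,dy=E\,u(G/s).$$
A law $P$ of $s$ has power $A(P)=\int(s^{-1}-1)\,dP$, always assumed finite. Its output density is $f_P=\int k_s\,dP$, and its mutual information in nats is $I(P)=\int D(k_s\|f_P)\,dP$. The capacity is
$$C(a)=\sup\{I(P):A(P)\le a\}.$$

## III. THE MUTUAL INFORMATION AND ITS MAXIMIZERS

For $\lambda>0$, let $L_\lambda=I-m\lambda A$ and $V(\lambda)=\sup_P L_\lambda(P)$. Given $P$ and a constant $c>0$, define the measure $dw=c\,s^m\,dP$ and the functions
$$W(y)=\int e^{-sy}\,dw(s),\qquad g(y)=m\ln y+\lambda y+\ln W(y),\qquad K=Tg. \tag{1}$$
The function $K$ is defined for all $s>0$. Our first lemma is the Kuhn–Tucker condition of [1] in this notation, together with the continuity properties we need.

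*Lemma 1:* The functional $L_\lambda$ has a unique maximizer $P_\lambda$. A law $P$ equals $P_\lambda$ if and only if, for some $c>0$,
$$K\ge0\ \text{ on }(0,1],\qquad K=0\ \text{ on the support of }P. \tag{2}$$
In that case every $P'$ satisfies
$$L_\lambda(P_\lambda)-L_\lambda(P')\ge D(f_{P'}\|f_{P_\lambda}). \tag{3}$$
The law $P_\lambda$ is weakly continuous in $\lambda$, and $c$ and $A(P_\lambda)$ are continuous. The function $K$ is holomorphic on $\operatorname{Re}s>0$ and depends continuously on $\lambda$, locally uniformly in $s$.

*Proof:* Put $Q(y)=\int s^me^{-sy}dP$. If $A(P)\le a$, Jensen's inequality and the boundedness of $(sy)^{m+1}e^{-sy}$ give
$$(1+a)^{-m}e^{-y}\le Q(y)\le\min\{1,\ c_m(1+a)y^{-m-1}\}, \tag{4}$$
with $c_m$ depending only on $m$. Since $D(k_s\|f_P)=m\ln s-m-(T\ln Q)(s)$,
$$I(P)=\int(m\ln s-m)\,dP-\frac1{\Gamma(m)}\int_0^\infty y^{m-1}Q\ln Q\,dy .$$
The set $\{A\le a\}$ is weakly compact, and $\ln s$ is uniformly integrable on it. By (4) and dominated convergence, $I$ is continuous there. It is strictly concave because $Q$ determines $P$. Comparison with the output density $k_{1/(1+A(P))}$ gives
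$$I(P)\le m\ln(1+A(P)). \tag{5}$$
Thus laws with $L_\lambda\ge0=L_\lambda(\delta_1)$ have bounded power, locally uniformly in $\lambda$. As $A$ is lower semicontinuous, a unique maximizer exists.

Let $j_P(s)=D(k_s\|f_P)-m\lambda(s^{-1}-1)$. Direct substitution gives
$$K=\gamma-j_P,\qquad L_\lambda(P')=\int j_P\,dP'-D(f_{P'}\|f_P),$$
where $\gamma=\ln c+m(E\ln G-1+\lambda)$. Hence (2) implies optimality and (3).

Conversely, let $P=P_\lambda$ and $P^t=(1-t)P+t\delta_s$. Then
$$V(\lambda)\ge L_\lambda(P^t)=(1-t)\int j_{P^t}\,dP+t\,j_{P^t}(s)\ge(1-t)V(\lambda)+t\,j_{P^t}(s).$$
Letting $t\downarrow0$ and using lower semicontinuity of divergence gives $j_P\le V(\lambda)$. Since $j_P$ is continuous with mean $V(\lambda)$, (2) holds with $\gamma=V(\lambda)$.

The function $V$ is finite and convex, so $V$ and $c$ are continuous. Any weak limit point of $P_{\lambda'}$ as $\lambda'\to\lambda$ has $L_\lambda\ge V(\lambda)$, and therefore equals $P_\lambda$. Consequently $A(P_\lambda)=(I(P_\lambda)-V(\lambda))/(m\lambda)$ is continuous. The claims about $K$ follow from (4) by dominated convergence. ■

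We shall use the Descartes–Laguerre rule of signs (see [11]). Let $\nu\ne0$ be a signed measure on $(0,\infty)$ whose Laplace transform $\hat\nu$ converges absolutely on $(0,\infty)$. Suppose $(0,\infty)$ splits into $k+1$ consecutive intervals, single points allowed, on each of which $\nu$ has one sign. Then $\hat\nu$ has at most $k$ positive zeros, counted with multiplicity.

The rule follows by induction from Rolle's theorem. If the sign changes at $\xi$, then $(\xi-s)\nu$ needs one interval fewer and has transform $e^{-\xi y}(e^{\xi y}\hat\nu)'$. In particular, *the number of zeros of $Tu$, with multiplicity, is at most the number of sign changes of $u$.*

Call $w=\sum_{i=0}^nw_i\delta_{s_i}$ *stationary at $\lambda$* if all $w_i>0$, $1=s_0>s_1>\dots>s_n>0$, and
$$K(s_i)=0\quad(0\le i\le n),\qquad K'(s_i)=0\quad(1\le i\le n). \tag{6}$$
The corresponding input has probabilities $p_i$ proportional to $w_is_i^{-m}$. A single inequality decides whether a stationary input is optimal.

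*Lemma 2:* The measure $w$ of $P_\lambda$ is finitely supported and stationary, and exactly one of its mass points lies in $(0,\lambda]$. The only positive zeros of $K$ are the $s_i$, with $K'(1)<0$ and $K''(s_i)>0$ for $i\ge1$. Conversely, every stationary $w$ with $s_n\le\lambda$ corresponds to $P_\lambda$.

*Proof:* For any $w$, we have $K(s)\le-m\ln s+m\lambda/s+\text{const}$. Thus $K(s)\to-\infty$ as $s\to\infty$, and the zeros of $K$ are isolated. Moreover, $g$ has the sign of $W(y)-y^{-m}e^{-\lambda y}$, which is the Laplace transform of
$$dw(s)-\mathbf 1_{\{s>\lambda\}}\frac{(s-\lambda)^{m-1}}{\Gamma(m)}\,ds .$$
If the support of $w$ has $k<\infty$ points above $\lambda$, this measure changes sign at most $2k+1$ times. Two applications of the rule of signs show that
$$K\text{ has at most }2k+1\text{ positive zeros, with multiplicity.} \tag{7}$$

Now take $P=P_\lambda$. By (2) and the isolation of zeros, $k$ is finite. By (7), the whole support is then finite, say of size $N$. Some mass point lies in $(0,\lambda]$. Otherwise $g(y)\le m\ln y-\epsilon y+\text{const}$ for some $\epsilon>0$, and $K(s)\to-\infty$ as $s\to0$. Hence $N\ge k+1$.

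Let $n$ be the number of mass points in $(0,1)$. Each is a zero of even multiplicity. There is another zero in $[1,\infty)$, because $K(1)\ge0$. So (7) gives $k\ge n$, and
$$N\ge k+1\ge n+1\ge N .$$
Equality holds throughout. Thus $1$ is a mass point, exactly one mass point lies in $(0,\lambda]$, and the zeros listed exhaust (7). The signs of the derivatives follow from (2).

Conversely, if $w$ is stationary and $s_n\le\lambda$, then $k\le n$, so the $2n+1$ zeros in (6) exhaust (7). Therefore $K$ changes sign only at $1$. It is negative for large $s$, so (2) holds. ■

## IV. NON-COHERENT CAPACITY AT EVERY SNR

### *A. The number of mass points as a function of the SNR*

By Lemma 2, a stationary input stops being optimal when $s_n$ rises above $\lambda$. We first show that this boundary can be crossed in only one direction.

*Lemma 3:* Suppose $P_{\lambda^*}$ has $n+1$ mass points. At this solution, the Jacobian of (6) in $(w_0,\dots,w_n,s_1,\dots,s_n)$ is invertible, and the solution extends to a locally unique real-analytic branch in $\lambda$. With dots denoting derivatives along this branch at $\lambda^*$:

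1) $\dot A<0$ if $n\ge1$;
2) $\dot s_n<1$ if $s_n=\lambda^*$.

*Proof:* Write $\ln W=-s_ny+\ln\big(w_n+\sum_{i<n}w_ie^{-(s_i-s_n)y}\big)$. Under small complex changes of the parameters, the argument of the last logarithm stays in a compact subset of the right half-plane, uniformly in $y\ge0$. So (6) is an analytic system.

For any variation of the parameters with $\dot s_0=0$, put $\dot K=T\dot g$. The linearization of (6) is
$$\dot K(s_i)=0\quad(0\le i\le n),\qquad \dot K'(s_i)=-K''(s_i)\dot s_i\quad(1\le i\le n). \tag{8}$$
With $f=\sum p_ik_{s_i}$, we have $\dot g=\dot f/f+\dot\lambda y+\dot c/c$. Integrate this against $\dot f=\sum(\dot p_ik_{s_i}+p_i\dot s_i\,\partial_sk_{s_i})$. Using (8), $\int\dot f=0$ and $\int y\dot f=m\dot A$, we obtain
$$\int\frac{\dot f^2}{f}\,dy+\sum_{i=1}^np_iK''(s_i)\dot s_i^2=-m\dot\lambda\dot A. \tag{9}$$
If $\dot\lambda=0$, Lemma 2 forces $\dot f=0$ and all $\dot s_i=0$. Then $\dot K\equiv\dot c/c$, which vanishes by (8), and so all $\dot w_i=0$. The Jacobian is therefore invertible, and the implicit function theorem gives the branch.

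From now on let $\dot\lambda=1$. By (9), $\dot A\le0$. Equality would give $\dot K(s)=m/s+\dot c/c$, which cannot vanish at two points. This proves 1).

For 2), let $j$ minimize $\dot s_i/s_i$ over $0\le i\le n$. The minimum is at most $0$, since $\dot s_0=0$. If $j=n$ we are done, so assume $j<n$. For $\tau<\dot s_j/s_j$, put
$$u=\dot g-\tau yg',\qquad U=Tu=\dot K+\tau sK'.$$
From (1), for some constants $\alpha_i$,
$$Wu=\sum_{i=0}^n(\alpha_i+b_iy)e^{-s_iy},\qquad b_i=w_i(1-\tau\lambda^*+\tau s_i-\dot s_i).$$
Fix $\tau$ so close to $\dot s_j/s_j$ that $b_j>0$. Since $s_n=\lambda^*$, we have $b_n=w_n(1-\dot s_n)$. It remains to show that $b_n>0$.

By (8) and Lemma 2,
$$U(s_i)=0,\quad U'(s_i)=K''(s_i)(\tau s_i-\dot s_i)<0\quad(i\ge1),\qquad U(1)=\tau K'(1)>0 .$$
Thus $U$ takes the signs $+,-,\dots,-,+$ at $2n+1$ increasing points of $(0,1]$.

We claim that $u$ takes the same signs at some $2n+1$ increasing points. By the rule of signs, $u$ has at least $2n$ sign changes. The claim can therefore fail only if it has exactly $2n$ and is negative just to the right of $0$. But $u$ is analytic at $0$ and grows at most linearly, so $U(s)=E\,u(G/s)$ would then be negative for large $s$. This would give $U$ at least $2n+1$ zeros, contradicting the rule of signs.

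Suppose a function $h$ alternates in sign at $k\ge2$ increasing points, with the last sign positive. By the mean value theorem, $(\partial_y+s)h=e^{-sy}(e^{sy}h)'$ does the same at $k-1$ points. Apply to $Wu$ the $2n$ factors of
$$(\partial_y+s_j)(\partial_y+s_n)\prod_{i\ne j,n}(\partial_y+s_i)^2 .$$
The result is positive somewhere. It equals
$$(s_j-s_n)\big(\pi_nb_ne^{-s_ny}-\pi_jb_je^{-s_jy}\big),\qquad \pi_l=\prod_{i\ne j,n}(s_i-s_l)^2>0 .$$
Since $s_j>s_n$ and $b_j>0$, it follows that $b_n>0$. ■

*Theorem 1:* For each $m\ge1$, the capacity is continuously differentiable, and there are thresholds $0=a_0<a_1<a_2<\cdots$, tending to infinity, such that for every $n\ge1$:

1) For $a_{n-1}<a\le a_n$, the optimal amplitude law is unique and has exactly $n+1$ mass points $0=x_0<x_1<\dots<x_n$.
2) In this range,
$$1+x_{n-1}^2<\frac{m}{C'(a)}\le1+x_n^2, \tag{10}$$
with equality if and only if $a=a_n$. As $a\downarrow a_{n-1}$, $x_n\to\infty$.
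3) There is exactly one pair $(\lambda,w)$ such that $w$ has $n+1$ points, is stationary at $\lambda$, and has $s_n=\lambda$. Its power is $a_n$.
4) The capacity, the locations and the probabilities are real-analytic on $(a_{n-1},a_n)$.

*Proof:* Call $\lambda$ *critical* if it is the smallest mass point of $P_\lambda$. Suppose $P_{\lambda^*}$ has $n+1$ points, with $n\ge0$.

If $\lambda^*$ is not critical, the branch of Lemma 3 has $s_n<\lambda$ near $\lambda^*$, and it is optimal there by Lemma 2. If $\lambda^*$ is critical, then $\dot s_n<1$. The branch thus has $s_n<\lambda$, and is optimal, just above $\lambda^*$. It has $s_n>\lambda$, and is not optimal, just below $\lambda^*$.

Let $\lambda\uparrow\lambda^*$ with $\lambda^*$ critical. By weak continuity, each small disc around a mass point of $P_{\lambda^*}$ eventually contains a mass point of $P_\lambda$. By Hurwitz's theorem and Lemma 2, the disc contains exactly two zeros of $K$, or one if its center is $1$. It therefore contains exactly one mass point.

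Locally uniform convergence of $K$ forces all other mass points to tend to $0$. By Lemma 2 there is at most one such point. If there were none, local uniqueness would put $P_\lambda$ on the branch, which is not optimal. So $P_\lambda$ has exactly $n+2$ points. The old locations and weights converge to those at $\lambda^*$, while
$$s_{n+1}\to0,\qquad p_{n+1}\to0. \tag{11}$$

It follows that critical values do not accumulate in $(0,\infty)$. The number of points is constant between them, and increases by one as $\lambda$ drops below each. For $\lambda\ge1$, Lemma 2 gives $P_\lambda=\delta_1$, so the largest critical value is $1$.

Since $\ln y=\ln G-\ln s$, an input with $N$ equiprobable and widely separated values of $\ln s$ has mutual information close to $\ln N$. Hence $I(P_\lambda)\ge V(\lambda)\to\infty$ as $\lambda\to0$. The number of points is thus unbounded, and by (5) so is the power. The critical values form a sequence $1=\lambda_0>\lambda_1>\cdots\to0$, and $P_\lambda$ has $n+1$ points exactly for $\lambda_n\le\lambda<\lambda_{n-1}$.

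By Lemmas 1 and 3, $\lambda\mapsto A(P_\lambda)$ is a continuous, strictly decreasing bijection from $(0,1]$ onto $[0,\infty)$. Set $a_n=A(P_{\lambda_n})$. Every $P$ with $A(P)\le a'$ satisfies $I(P)\le V(\lambda)+m\lambda a'$, with equality exactly when $P=P_\lambda$ and $a'=A(P_\lambda)$. So $P_\lambda$ is the unique optimal input at $a=A(P_\lambda)$, and $m\lambda$ is a supergradient of $C$ there. Since $\lambda$ is continuous in $a$, we get $C'(a)=m\lambda$.

Statement 1) follows. Statement 2) restates $s_n\le\lambda<s_{n-1}$ and (11). A pair as in 3) is optimal by Lemma 2 and is critical, so $\lambda=\lambda_n$. Statement 4) follows from Lemma 3. ■

### *B. The birth of a mass point and the non-coherence penalty*

We next resolve the limit (11).

*Lemma 4:* Fix $n\ge0$ and let $\lambda\uparrow\lambda_n$. For the law $P_\lambda$, put
$$\theta=1/s_{n+1},\qquad p=p_{n+1},\qquad \epsilon=s_n-\lambda,\qquad d=s_n-s_{n+1},$$
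and define $z$ by $w_{n+1}=w_ne^{-dz}$. Then
$$\epsilon\theta=\ln\theta+O(1),\qquad z\sim\theta\ln\theta,\qquad \ln(1/p)\sim\lambda_nz. \tag{12}$$

*Proof:* We know that $\theta\to\infty$, $\epsilon\to0$ and $d\to\lambda_n$. Factoring $w_ne^{-s_ny}(1+e^{d(y-z)})$ out of $W$ gives
$$g(y)=m\ln y+\ln w_n-\epsilon y+d\,(y-z)_++R(y),$$
where
$$R(y)=\ln\big(1+e^{-d|y-z|}\big)+\ln\Big(1+\sum_{i<n}\frac{w_ie^{-(s_i-s_n)y}}{w_n(1+e^{d(y-z)})}\Big).$$
The integrals of $|R|$ and $|R'|$ over $(0,\infty)$ stay bounded, and $k_s(y)$ and $yk_s(y)$ are bounded uniformly for $s\le1$. Hence $TR$ and $T(yR')$ are $O(1)$.

Put $t=z/\theta$. Since $sK'=-T(yg')$, the conditions $K(s_{n+1})=K'(s_{n+1})=0$ give
$$m\ln\theta-m\epsilon\theta+d\,\theta\,E(G-t)_+=O(1), \tag{13}$$
$$-m\epsilon\theta+d\,\theta\,E[G\mathbf 1_{\{G>t\}}]=O(1). \tag{14}$$
Dividing (14) by $\theta$ shows that $t\to\infty$. Subtracting (13) from (14) gives
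$$d\,\theta\,t\Pr(G>t)=m\ln\theta+O(1).$$
Now $E(G-t)_+\sim\Pr(G>t)\sim t^{m-1}e^{-t}/\Gamma(m)$. Taking logarithms in the last display gives $t\sim\ln\theta$. The same display then gives $\theta E(G-t)_+=O(1)$, and (13) yields the first relation in (12). Finally, $p=\theta^mw_{n+1}/c$, so $\ln(1/p)=dz-m\ln\theta+O(1)\sim\lambda_nz$. ■

Let $C_n(a)$ be the largest mutual information of an input with power at most $a$ and at most $n+1$ mass points. For $n\ge1$, define $\kappa_n=-\dot A/(1-\dot s_n)$ on the branch through $P_{\lambda_n}$. It is positive by Lemma 3.

*Theorem 2:* Fix $m,n\ge1$, and let $a=a_n+\delta$ with $\delta\downarrow0$. Then
$$x_{n+1}^2\sim\frac{\kappa_n}{\delta}\ln\frac1\delta,\qquad \ln\frac1{p_{n+1}}\sim\ln\frac1{C(a)-C_n(a)}\sim\frac{\lambda_n\kappa_n}{\delta}\ln^2\frac1\delta . \tag{15}$$
Moreover, $C$ is not analytic at $a_n$.

*Proof:* Use the notation of Lemma 4. By (12),
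$$\theta\sim\epsilon^{-1}\ln(1/\epsilon),\qquad \ln(1/p)\sim\lambda_n\epsilon^{-1}\ln^2(1/\epsilon). \tag{16}$$
In particular, $\sqrt p$ and $p\theta$ are $o(\epsilon)$.

Deleting the new atom from $w$ changes $g$ by at most $\ln(1+e^{d(y-z)})\le e^{d(y-z)/2}$. For $i\le n$ we have $s_i-d/2\ge s_n/2$, so $K(s_i)$ and $K'(s_i)$ change by $O(e^{-dz/2})=O(\sqrt p)$. The old parameters thus solve (6) up to $O(\sqrt p)$. Since the Jacobian is invertible, they lie within $O(\sqrt p)$ of the branch at the same $\lambda$. Therefore
$$\epsilon\sim(1-\dot s_n)(\lambda_n-\lambda),\qquad \delta\sim-\dot A\,(\lambda_n-\lambda).$$
Substituting $\epsilon\sim\delta/\kappa_n$ in (16) gives the claims about $x_{n+1}$ and $p_{n+1}$.

We now show that $C(a)-C_n(a)=p^{1+o(1)}$. Removing the largest amplitude and renormalizing lowers the power. The chain rule, applied to the indicator of that amplitude, gives
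$$C(a)\le C_n(a)-p\ln p-(1-p)\ln(1-p),$$
which is the upper bound.

For the lower bound, let $P'$ attain $C_n(a)$; it exists by compactness. As $\delta\downarrow0$, every limit point of $P'$ has power at most $a_n$ and mutual information at least $C(a_n)$. So $P'\to P_{\lambda_n}$. Since $P'$ has at most $n+1$ points and the limit has exactly $n+1$, its smallest point tends to $\lambda_n$. By (12),
$$\int_{2z}^\infty f_{P'}\le e^{-2z(\lambda_n+o(1))}=p^{2+o(1)},\qquad \int_{2z}^\infty f_{P_\lambda}\ge p\Pr(G>2z/\theta)=p^{1+o(1)}.$$
Using (3), the Hellinger lower bound on divergence, and the triangle inequality in $L^2(2z,\infty)$, we obtain
$$C(a)-C_n(a)\ge D(f_{P'}\|f_{P_\lambda})\ge\int_{2z}^\infty\big(\sqrt{f_{P_\lambda}}-\sqrt{f_{P'}}\big)^2dy\ge p^{1+o(1)}.$$

Finally, since $\dot A\ne0$, the mutual information along the branch is an analytic function of the power near $a_n$. It equals $C$ to the left of $a_n$ and is at most $C_n<C$ to the right. So $C$ is not analytic at $a_n$. ■

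The low-SNR regime is itself the first birth, at $a_0=0$. Lemma 4 therefore also gives the leading behavior of the sub-linear term studied in [3]–[5].

*Corollary 1:* Fix $m$ and put $\ell=\ln(1/a)$. As $a\to0$,
$$x_1^2\sim\frac{\ell}{\ln\ell},\qquad ma-C(a)\sim ma\,\frac{(\ln\ell)^2}{\ell}.$$

*Proof:* For $n=0$, we have $a=p(\theta-1)$ and $\epsilon=1-C'(a)/m$. By (12), $\ell\sim\theta\ln\theta$. Hence $\theta\sim\ell/\ln\ell$ and $\epsilon\sim(\ln\ell)^2/\ell$. The second claim follows by l'Hôpital's rule. ■

### *C. The exact capacity in the on-off range*

Let $m=1$. For $\beta,q>0$, define
$$F(\beta,q)=\int_0^1\frac{qv^\beta}{1+qv}\,dv,\qquad J(\beta,q)=-\partial_\beta F=\int_0^1\frac{qv^\beta\ln(1/v)}{1+qv}\,dv .$$

*Theorem 3:* Let $m=1$ and $x_1^2>a>0$. Evaluate $F$ and $J$ at
$$\beta=1/x_1^2,\qquad q=(1+x_1^2)(x_1^2-a)/a .$$
The input that sends $x_1$ with probability $a/x_1^2$, and $0$ otherwise, achieves $C(a)$ if and only if
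$$\Big(1+\frac1q\Big)F=\ln(1+x_1^2)+\frac{J}{1+x_1^2}\qquad\text{and}\qquad J\ge x_1^2. \tag{17}$$
There is exactly one such $x_1$ when $a\le a_1$, and none when $a>a_1$. For $a\le a_1$,
$$C(a)=-\ln\Big(1-\frac a{1+x_1^2}\Big)-a\,\frac{\ln(1+x_1^2)}{x_1^2}+\frac{aF}{1+x_1^2}. \tag{18}$$

*Proof:* Here $q=w_0/w_1$. Put $\xi=s/(1-s_1)$, so that $s=s_1$ and $s=1$ correspond to $\xi=\beta$ and $\xi=1+\beta$. Substituting $v=e^{-(1-s_1)y}$ and integrating by parts gives
$$T\ln\big(1+qe^{-(1-s_1)y}\big)=\ln(1+q)-F(\xi,q). \tag{19}$$
Hence
$$K=\text{const}-\ln\xi+\eta/\xi-F(\xi,q),\qquad \eta=\frac{\lambda-s_1}{1-s_1},$$
and the constant can be set freely through $c$.

The condition $K'(s_1)=0$ reads $\eta=\beta(\beta J-1)$. It determines $\lambda$, and shows that $s_1\le\lambda$ is equivalent to $J\ge x_1^2$. Since $F(1+\beta,q)=1/(1+\beta)-F/q$, the condition $K(s_1)=K(1)$ becomes the equation in (17). Lemma 2 and Theorem 1 now give the equivalence and the number of solutions.

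From (19) and $p_1s_1(1+q)=1-as_1$, we get
$$D(k_{s_1}\|f)=\ln s_1-\ln(1-as_1)+F,\qquad D(k_1\|f)=-\ln(1-as_1)-F/q .$$
Averaging, with $p_1-p_0/q=as_1$, gives (18). ■

The right side of (18) is the on-off mutual information computed in [2], [3]. Theorem 3 establishes exactly when it is the capacity.

Since $J<\beta^{-2}$ and $J\le q/(1+\beta)^2$, the inequality in (17) forces $\beta<1$ and $q>4$. For $0<\beta<1$ and $q>1$, write $F=1/\beta-\int_0^1v^{\beta-1}(1+qv)^{-1}dv$. Euler's integral over $(0,\infty)$ and a geometric expansion over $(1,\infty)$ give
$$F=\frac1\beta-\frac{\pi q^{-\beta}}{\sin\pi\beta}+\sum_{k\ge1}\frac{(-1)^{k-1}}{(k-\beta)q^k}, \tag{20}$$
$$J=\frac1{\beta^2}-\frac{\pi q^{-\beta}}{\sin\pi\beta}\big(\ln q+\pi\cot\pi\beta\big)-\sum_{k\ge1}\frac{(-1)^{k-1}}{(k-\beta)^2q^k}. \tag{21}$$
These series converge throughout the on-off range.

Equations (11) and (12) of [3] are truncations of (17) and (18). They result from dropping the two series and the term $1/q$, replacing $q$ by $(x_1^2+x_1^4)/a$, and linearizing the first logarithm in (18).

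## V. NUMERICAL RESULTS AND DISCUSSION

Because the threshold system has only one solution, four function evaluations suffice to locate it.

*Proposition 1:* For $m=1$, $0.454<a_1<0.461$.

*Proof:* By Theorem 1 and the proof of Theorem 3, the threshold corresponds to the unique solution of
$$J=1/\beta,\qquad \Phi:=(1+1/q)F-\ln(1+1/\beta)-1/(1+\beta)=0 .$$
The integral representations show that $J$ decreases in $\beta$, and that $J$ and $\Phi$ increase strictly in $q$. As $q$ ranges over $(0,\infty)$, $J$ ranges over $(0,\beta^{-2})$. So for $\beta<1$, the equation $J=1/\beta$ defines a continuous function $q(\beta)$.

At the points below, three terms of the alternating series in (20) and (21) leave an error under $10^{-7}$. The entries are accurate to within $2\cdot10^{-5}$.

| $\beta$ | $q$ | $1/\beta$ | $J$ | $\Phi$ |
|---|---|---|---|---|
| 0.2198 | 49.55 | 4.54959 | 4.54909 | +0.00021 |
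| 0.2202 | 49.50 | 4.54133 | 4.54226 | −0.00028 |
| 0.2198 | 49.25 | 4.54959 | 4.54009 | not needed |
| 0.2202 | 49.80 | 4.54133 | 4.55121 | not needed |

The first row gives $q(0.2198)>49.55$, so $\Phi(\beta,q(\beta))>0$ at $\beta=0.2198$. The second gives $q(0.2202)<49.5$, so $\Phi(\beta,q(\beta))<0$ at $\beta=0.2202$. The solution $(\beta,q)$ therefore has $\beta$ between these two values.

It follows that $J(0.2198,q)\ge1/0.2202$ and $J(0.2202,q)\le1/0.2198$. The last two rows then give $49.25<q<49.8$. Finally,
$$a_1=\frac{x_1^2(1+x_1^2)}{q+1+x_1^2}$$
increases in $x_1^2=1/\beta$ and decreases in $q$. It thus lies between $0.4547$ and $0.4608$. ■

The third mass point is therefore present at every SNR above about −3.4 dB, whereas the numerical evidence used in [2] suggested two points up to about 0 dB. Theorem 2 offers an explanation. Just above a threshold, the rate added by the new point is smaller than every power of $a-a_n$, so a numerical maximization of the mutual information can easily miss it. The test $J\ge x_1^2$ detects the transition from the two-point input alone.

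This behavior differs from that of the peak-limited Gaussian channel, where new points form at the origin and the second derivative of the capacity jumps [10].

## VI. CONCLUSION

For the average-power-limited, non-coherent, memoryless i.i.d. Rayleigh channel, the optimal amplitude law gains one mass point at each of an unbounded sequence of SNR thresholds. The mechanism asked about in [3] is expressed by (10). The largest amplitude must satisfy $1+x_n^2\ge m/C'(a)$, and when the stationary input with $n+1$ points can no longer do so, one new point enters from infinity. With a single receive antenna, on-off signaling is exactly optimal up to $a_1\in(0.454,0.461)$ and at no higher SNR, and (17) and (18) give the capacity on that whole range.
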